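# The number of facets of recursive polyhedral outer approximations in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex factorable function can be outer-approximated by linearizing its univariate subexpressions at $r$ common points. Tawarmalani and Sahinidis asked how many subgradient inequalities in the original variables are needed to match this relaxation. They treated sums of functions of one variable and separable functions.

We determine the worst-case growth for all expression trees with $k\ge2$ variables and $m$ univariate nonlinear terms whose convexity follows from the composition rule. For fixed $k$ and $m$, the largest number of facets is $\Theta(r^{d})$, where $d$ is given by an explicit recurrence and grows logarithmically with $m$. In two variables $d=1+\lfloor\log_2m\rfloor$. In three variables, $d$ increases exactly at the Fibonacci numbers. Each exponent is attained by a fixed function built from exponentials and logarithms. The same exponent governs the number of subgradient inequalities needed for a relaxation that is at least as tight, provided the univariate functions may depend on $r$. For a fixed function satisfying curvature and nondegeneracy conditions, $O(r^k)$ such inequalities suffice. We also show that, for fixed $k\ge 2$ and $r\ge2$, the worst case over trees is quasi-polynomial in $m$, and we find the leading constant in the exponent.

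**Key words.** Outer approximation – Factorable programming – Expression trees – Extended formulations – Lower bounds

## 1. Introduction

Global optimization solvers often relax a convex function by introducing a variable for each nonlinear subexpression and linearizing the univariate functions that link these variables. The resulting linear program is small, but its projection onto the original variables can be complicated.

Tawarmalani and Sahinidis [17] proved that this recursive procedure is at least as tight as direct linearization at the same $r$ points. They then asked whether direct linearization can catch up using a similar number of inequalities. For a sum of $m$ functions of one variable, $m(r-1)+1$ inequalities suffice [17, Proposition 4]. For a sum of $m$ functions of separate variables, $r^m$ may be needed [17, Proposition 5]. The second phenomenon underlies later work on convex mixed-integer programming [9, 13], but it needs as many variables as terms. Neither result covers nested expressions in a fixed number of variables.

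In this paper, we settle that case for expressions built from univariate functions by the composition rule. For $k\ge2$, define

$$\mu_k(d)=d\quad(0\le d\le k),\qquad \mu_k(d)=\mu_k(d-\lfloor k/2\rfloor)+\mu_k(d-\lceil k/2\rceil)\quad(d>k),\tag{1}$$

and let $d_k(m)=\max\{d\mid\mu_k(d)\le m\}$. We show that, for fixed $k$ and $m$, the worst case over expression trees is $\Theta(r^{d_k(m)})$ facets. Thus $\mu_k(d)$ is the exact number of terms needed to reach order $r^d$. It grows like $\rho_k^d$, where $\rho_k>1$ solves $\rho^{-\lfloor k/2\rfloor}+\rho^{-\lceil k/2\rceil}=1$.

| $k$ | $\mu_k(1),\mu_k(2),\dots$ | $\rho_k$ |
|---|---|---|
| 2 | 1, 2, 4, 8, 16, 32, 64, 128 | 2 |
| 3 | 1, 2, 3, 5, 8, 13, 21, 34 | 1.618… |
| 4 | 1, 2, 3, 4, 6, 8, 12, 16 | 1.414… |
| 5 | 1, 2, 3, 4, 5, 7, 9, 12 | 1.324… |

Several earlier lines of work are related. General extended formulations can have exponentially many facets in a planar projection [1, 5], but they are not restricted to trees of univariate functions. Our relaxations are input convex networks [2], whose geometry is studied in [3, 4]. Linear regions of piecewise-linear networks are counted in [8, 15, 16], and our construction uses the idea from [15] of multiplying preimages by composition. For deep trees, the layer-by-layer bounds in that literature have exponents linear in $m$, as does the Upper Bound Theorem [14]. The closest result for trees known to us is that of Hrubeš and Yehudayoff [10], who bound planar shadows of monotone formulas linearly in the formula size. This corresponds to sums and maxima in one variable. To our knowledge, neither the logarithmic exponent nor its exact value was known.

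Section 2 defines the quantities to be counted. Section 3 constructs the extremal functions, and Section 4 proves the matching upper bound. Section 5 treats a fixed number of points, shared subexpressions, and fixed smooth functions. Examples are given in Section 6.

## 2. Polyhedral outer approximations of expression trees

Let $X\subset\mathbb R^k$ be a compact box with nonempty interior. A *decomposition* of $h$ with $m$ *terms* has the form

$$z_i=\ell_i(x)+\sum_{j<i}\alpha_{ij}y_j\quad(i\le m+1),\qquad y_i=f_i(z_i)\quad(i\le m),\qquad h=z_{m+1}.\tag{2}$$

Here $\ell_i$ is affine, $\alpha_{ij}\ge0$, and the *primitive* $f_i:\mathbb R\to\mathbb R$ is convex. If some term occurs in the *argument* $z_i$, then $f_i$ must be non-decreasing. These are the conditions of the composition rule in [17], specialized to univariate primitives. Functions such as $-\log$ are extended convexly outside the range of their arguments. We assume that every $y_j$ occurs with a positive coefficient in some $z_i$. The decomposition is a *tree* if every $y_j$ occurs in exactly one.

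Given $x^1,\dots,x^r\in X$, with repetitions allowed, choose a supporting line of $f_i$ at each $z_i(x^j)$. Let $p_i$ be the maximum of these $r$ lines. The recursive relaxation imposes $y_i\ge p_i(z_i)$ and $\gamma\ge z_{m+1}$. By monotonicity, its projection onto $(\gamma,x)$ is the epigraph of the function $\underline h$ obtained by replacing each $f_i$ with $p_i$ in (2). We study two numbers:

- $F$ is the number of non-vertical facets of this epigraph over $X$. Equivalently, it counts the *pieces* of $\underline h$: the affine functions that agree with $\underline h$ on a nonempty open subset of $X$.
- $N$ is the least number of subgradient inequalities of $h$, taken at points of $X$, whose maximum is at least $\underline h$ on $X$.

In the notation of [17], $N$ is the number of inequalities needed for $S_1(h)\subseteq S_2(h)$.

Consider a decomposition with piecewise-linear primitives $p_i$. A *pattern* $\pi$ selects one piece of each $p_i$. Substituting these pieces in (2) gives affine functions $z_i^\pi$ and $h^\pi$, which minorize $\underline z_i$ and $\underline h$. The pattern is *active* at $x$ if each $z_i^\pi(x)$ lies in the closed interval of the selected piece. In that case $z_i^\pi(x)=\underline z_i(x)$ for all $i$. A point is *regular* if no argument is at a breakpoint of its primitive. A regular point has a unique active pattern, which remains active nearby.

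**Lemma 1.** *If all slopes of all $p_i$ are positive, then regular points with different active patterns lie on different pieces of $\underline h$.*

*Proof.* Let $\pi$ be active at the regular point $x$, and let $i$ be the first index at which $\pi'$ differs from $\pi$. Then $\pi'$ gives $y_i$ a strictly smaller value at $x$. The strict inequality passes along any chain of occurrences from $y_i$ to $h$, because the coefficients and slopes on the chain are positive. Hence $h^{\pi'}(x)<h^\pi(x)$. □

**Lemma 2.** *If a convex piecewise-linear function $H$ has $F$ pieces on $X$, there is $\eta>0$ such that every maximum of fewer than $F$ affine functions differs from $H$ by at least $\eta$ somewhere on $X$.*

*Proof.* Choose an interior point of the region of each piece. The function $H$ is not affine between two such points $u,v$. Hence, for some $\eta>0$, every pair satisfies
$$\tfrac12H(u)+\tfrac12H(v)-H\big(\tfrac{u+v}2\big)\ge2\eta .$$
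A maximum of fewer than $F$ affine functions is affine between some pair. It therefore differs from $H$ by at least $\eta$ at an endpoint or at the midpoint. □

**Proposition 1.** *We always have $N\le F$. If the primitives are smooth with positive second derivatives, they can be replaced by others of the same kind so that $\underline h$ is unchanged and $N=F$.*

*Proof.* For a piece $L$, let $\bar x$ minimize $h-L$ over $X$. Some subgradient $s$ of $h$ at $\bar x$ satisfies $(s-\nabla L)(x-\bar x)\ge0$ on $X$. Since $h(\bar x)\ge L(\bar x)$, the corresponding inequality dominates $L$ on $X$. Thus $N\le F$.

Let $\kappa_\delta$ be a smooth even probability density supported on $[-\delta,\delta]$, and put
$$\tilde f_i=(1-\delta)(p_i*\kappa_\delta)+\delta f_i .$$
This function is smooth, has positive second derivative, and is non-decreasing if $f_i$ is. The numbers $z_i(x^j)$ are not breakpoints of $p_i$. For small $\delta$, the functions $\tilde f_i$ and $f_i$ therefore have the same values and derivatives there. By induction on $i$, all cuts are unchanged.

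The new function $\tilde h$ tends to $\underline h$ uniformly on $X$ as $\delta\to0$. Once $\tilde h<\underline h+\eta$, Lemma 2 shows that any maximum of fewer than $F$ affine minorants of $\tilde h$ is at most $\underline h-\eta$ somewhere. □

*Remark 1.* In this construction, fewer than $F$ direct cuts leave a gap of at least $\eta$, while the gap of the recursive relaxation tends to zero with $\delta$.

*Remark 2.* If $k=1$, the set on which a convex argument equals a given breakpoint has at most two boundary points. Hence $F\le2m(r-1)+1$, regardless of nesting. From now on, $k\ge2$.

## 3. Expression trees with many facets

### 3.1. A doubling process

A *move* on a list of $k$ positive numbers replaces two entries $a,b$ by $a+b,a+b$. It is *greedy* if $a$ and $b$ are two smallest entries. This operation appears in Problem C2 of the 2014 International Mathematical Olympiad shortlist, for $k$ a power of two. We need the exact optimum for every $k$, and obtain it by an exchange argument in the manner of Huffman [11].

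**Lemma 3.** *Starting from $k$ ones, the least possible sum after $n$ moves is $\mu_k(k+n)$. Greedy moves attain it, and for fixed $k$ they make every entry $\Theta(\rho_k^n)$.*

*Proof.* We first show that greedy moves are optimal from every starting list $w$. Fix the positions used by $n\ge1$ moves. Each move is a symmetric linear map. The final sum is therefore $\sum_ic_iw_i$, where $c$ results from applying the moves in reverse order to a list of ones.

Take a move of the reverse run that produces $\max_ic_i$. Its two positions are not used later in that run, since their entries would increase. In the forward run, this move consequently commutes with all earlier moves and can be made first. Both of its positions have the largest coefficient in $c$. Relabeling so that they hold two smallest entries of $w$ does not increase the sum. Induction on $n$ proves optimality.

Now keep the greedy list as a queue, starting with $b_1=\dots=b_k=1$. Move $j$ removes $b_{2j-1},b_{2j}$ and appends
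$$b_{k+2j-1}=b_{k+2j}=\beta_j:=b_{2j-1}+b_{2j}.$$
By induction, the sequence $b$ is non-decreasing, so these moves are greedy. Move $j$ increases the sum by $\beta_j$. With $\beta_j=1$ for $j\le0$, we have $b_i=\beta_{\lceil(i-k)/2\rceil}$, and hence
$$\beta_j=\beta_{j-\lfloor k/2\rfloor}+\beta_{j-\lceil k/2\rceil}\qquad(j\ge1).$$
The recurrence in (1) also holds at $d=k$. The differences $\mu_k(k+j)-\mu_k(k+j-1)$ thus have the same recurrence and initial values as $\beta_j$, which gives the stated sum. Finally, $\rho_k^j$ solves the recurrence, so $\beta_j=\Theta(\rho_k^j)$ by induction. □

In particular, $d_k(m)=\log_{\rho_k}m+O(1)$ for fixed $k$.

### 3.2. Two descriptions of one curve

Let $f(t)=e^t-1$. Let $g$ be smooth, with $g',g''>0$ on $\mathbb R$ and $g(t)=-\log(1-t)$ for $t\le1/2$. Near the origin, the equations $f(u)+v=0$ and $u+g(v)=0$ describe the same curve. Linearizing them at interlacing points gives two polygonal curves that cross repeatedly.

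**Lemma 4.** *Let $0<u_0<\dots<u_{s+2}$ and $v_i=-f(u_i)$. Let $p$ be a maximum of finitely many tangents of $f$, whose tangency points in $[u_0,u_{s+2}]$ are exactly the $u_i$ with $i$ even. Let $q$ be a maximum of finitely many tangents of $g$, whose tangency points in $[v_{s+2},v_0]$ are exactly the $v_i$ with $i$ odd. For $i=1,\dots,s$, the map*
$$\Phi(u,v)=\big(p(u)+v,\ u+q(v)\big)$$
*has a zero $P_i$ in $(u_i,u_{i+1})\times(v_{i+1},v_i)$. On a neighborhood of $P_i$, all points are regular and $\Phi$ is an invertible affine map. Neither the neighborhood nor this map depends on the other tangency points.*

*Proof.* Let $\Lambda_i(u,v)=e^{u_i}(1+u-u_i)-1+v$. Linearizing $f(u)+v$ at $u_i$ gives $\Lambda_i$. Linearizing $u+g(v)$ at $v_i$ gives $e^{-u_i}\Lambda_i$.

Let $P_i$ be the common zero of $\Lambda_i$ and $\Lambda_{i+1}$. Since $f$ is strictly convex and increasing, $P_i$ lies in the stated rectangle, and both $\Lambda_{i-1}$ and $\Lambda_{i+2}$ are negative there.

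Between consecutive tangency points, a maximum of tangents is determined by those two tangents. On the rectangle, the components of $\Phi$ are therefore
$$\max_{l\text{ even}}\Lambda_l\quad\text{and}\quad\max_{l\text{ odd}}e^{-u_l}\Lambda_l,\qquad i-1\le l\le i+2 .$$
Near $P_i$, only the indices $i$ and $i+1$ attain these maxima. The gradients of $\Lambda_i$ and $\Lambda_{i+1}$ are linearly independent. □

### 3.3. The construction

Start with the list of expressions $(x_1,\dots,x_k)$. A move on this list replaces two expressions according to

$$(U,V)\longmapsto\big(f(U)+V,\ U+g(V)\big),\tag{3}$$

with separate copies of $U$ and $V$ in the two results. Define the *weight* of a tree to be one plus its number of terms. Under (3), the weights undergo a move of Subsection 3.1.

For $d\ge k$, make $n=d-k$ greedy moves, call the resulting expressions $U_1,\dots,U_k$, and set
$$h_{k,d}=f(U_1)+\dots+f(U_k).$$
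By Lemma 3, this tree has exactly $\mu_k(d)$ terms. Near the origin, its only nonlinear operations are exponentials and logarithms.

**Theorem 1.** *Let $X$ contain the origin in its interior, and let $s\ge1$ be an integer. There are $(d-k)(s+3)+s$ linearization points for which the relaxation of $h_{k,d}$ has $F\ge s^d$.*

*Proof.* All points will have the form $(\tau,\dots,\tau)$ with $\tau\ne0$. Along this line, every argument is a continuous, strictly increasing function of $\tau$ that vanishes at zero. Copies of a term have the same argument and receive the same cuts.

For $j=0,\dots,n$, we construct a set $T_j$ of $j(s+3)$ values of $\tau$, a number $\varepsilon_j>0$, an open convex neighborhood $\Omega_j$ of the origin, and $s^j$ disjoint open subsets of $X$. They will have the following property.

> Linearize at $T_j$ and at any finite set of further values with $|\tau|<\varepsilon_j$. On each of the $s^j$ subsets, the relaxed list after $j$ moves is regular, has a constant pattern, and is an affine bijection onto $\Omega_j$. This bijection does not depend on the further values.

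For $j=0$, take $\Omega_0=\operatorname{int}X$ as the only subset, and take $\varepsilon_0$ small enough that the permitted points lie in $X$.

Suppose that move $j$ acts on $U,V$, which we place first in the list. Choose the numbers $u_i$ of Lemma 4 so small that:

1. every point $(P_i,0,\dots,0)$ lies in $\Omega_{j-1}$;
2. the equations $U(\tau)=u_i$ for even $i$, and $V(\tau)=v_i$ for odd $i$, have solutions with $|\tau|<\varepsilon_{j-1}$;
3. no $\tau\in T_{j-1}$ has $U(\tau)\in[u_0,u_{s+2}]$ or $V(\tau)\in[v_{s+2},v_0]$.

Form $T_j$ by adding the $s+3$ solutions in item 2 to $T_{j-1}$. Those chosen for $U$ are positive and give $V>0$. Those chosen for $V$ are negative and give $U<0$. Thus neither group adds a tangency point to the other group's interval. Choose $\varepsilon_j\le\varepsilon_{j-1}$ so that $|\tau|<\varepsilon_j$ implies $U(\tau)<u_0$ and $V(\tau)>v_0$.

Lemma 4 now applies to the relaxed move, which is $\Phi$ on two coordinates and the identity on the rest. A sufficiently small $\Omega_j$ has $s$ disjoint affine preimages in $\Omega_{j-1}$, one around each $(P_i,0,\dots,0)$. Pulling them back through the previous $s^{j-1}$ bijections completes the induction.

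Finally, add $s$ distinct positive values $\tau_1,\dots,\tau_s<\varepsilon_n$, so small that all $s^k$ vectors
$$\big(U_1(\tau_{i_1}),\dots,U_k(\tau_{i_k})\big)$$
lie in $\Omega_n$. Each vector has a preimage in each of the $s^n$ subsets. Its coordinates are tangency points of the last $k$ terms, so these preimages are regular points.

Different vectors select different pieces of the last $k$ terms. Two preimages of the same vector also have different patterns, because one invertible affine map cannot send both to that vector. Lemma 1 gives $F\ge s^{n+k}$. □

## 4. Optimality of the construction

We now show that the copying in (3) cannot be avoided. The proof deletes one equation from a system and counts the edges of the remaining curve. It is a polyhedral counterpart of Khovanskii's use of Rolle's theorem [12].

Fix $r\ge2$. A *system* is a list $G_1,\dots,G_k$ of trees in $k$ variables with separate terms. Its primitives are piecewise-linear, each with at least one and at most $r-1$ breakpoints. A *simple zero* is a regular common zero in $\mathbb R^k$ at which the $k$ gradients are independent. Each pattern accounts for at most one simple zero. Let $Z(w)$ be the largest number of simple zeros of a system with weights $w=(w_1,\dots,w_k)$, and write $|w|=\sum_iw_i$.

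We use two operations.

*Perturbation.* For a fixed pattern, the affine forms $z_i^\pi$, including those of the roots, depend on the $\ell_i$ through an invertible triangular transformation. There are finitely many patterns. An arbitrarily small change of the $\ell_i$ therefore ensures the following for every pattern.

> (GP) Any $k$ or fewer of the forms have independent gradients, and no $k+1$ of them take special values at the same point.

The special values of an argument are the breakpoints of its primitive. The special value of a root is zero. Simple zeros survive small perturbations. By Lemma 2, a small perturbation also cannot reduce the number of pieces of a tree.

*Cutting.* To cut a tree at a term $i$ and a breakpoint $b$ of $p_i$, replace $y_i$ by the constant $p_i(b)$, and make $z_i-b$ a separate tree. The two resulting weights add up to the original weight. At a point where $z_i=b$, all remaining arguments and the root keep their values. For a pattern active at that point, the form of the root changes by a multiple of $z_i^\pi-b$.

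**Lemma 5.** *Let $w_k$ be a largest entry of $w$. If $w_1=\dots=w_{k-1}=1$, then $Z(w)\le2$. Otherwise,*
$$Z(w)\le4r|w|\max_{w'}Z(w'),$$
*where $w'$ is obtained by deleting $w_k$ and splitting another entry into two positive integers.*

*Proof.* Take a system that attains $Z(w)$ and satisfies (GP). Let $\pi$ be a pattern of $G_1,\dots,G_{k-1}$ that is active at a simple zero. The equations $G_1^\pi=\dots=G_{k-1}^\pi=0$ define a line. Let $E_\pi$ be the closed interval of this line on which $\pi$ is active.

The convex function $G_k$ has at most two zeros with nonzero derivative along the line. Hence at least $Z(w)/2$ patterns arise. If $G_1,\dots,G_{k-1}$ have no terms, there is only one pattern, and the first claim follows.

Otherwise, choose one of their terms. By (GP), the form of its argument is nonconstant on the line. On $E_\pi$, this form is confined to an interval other than $\mathbb R$. Thus $E_\pi$ has an endpoint, where some argument $z_i$ equals a breakpoint $b$.

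Since $k-1$ roots also vanish there, (GP) excludes a second argument at a breakpoint. At most two patterns therefore share this endpoint, and there are at least $Z(w)/4$ distinct endpoints.

Delete $G_k$ and cut at $(i,b)$. The endpoint is a regular zero of the resulting system. Its gradients are independent, by (GP) and the description of cutting. There are fewer than $r|w|$ pairs $(i,b)$, which proves the bound. □

**Theorem 2.** *Every tree with $m\ge1$ terms in $k\ge2$ variables, linearized at any $r$ points, satisfies*
$$N\le F\le(4mr)^{d_k(m)}.$$

*Proof.* Substitute out every term for which $p_i$ is affine, and discard terms that are no longer used. The claimed bound is monotone in $m$, so we may assume that every $p_i$ has a breakpoint. If $m\le k$, there are at most $r^m$ patterns and we are done. Otherwise, assume (GP).

Each piece comes from a pattern that is active on a full-dimensional polyhedron in $\mathbb R^k$. This polyhedron contains no line, because $k$ independent forms are confined to proper intervals. It therefore has a vertex. Exactly $k$ arguments are at breakpoints there, so at most $2^k$ patterns share the vertex.

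Cut at these $k$ terms and breakpoints, and discard the tree containing the original root. The remaining system has total weight at most $m$. The vertex is a simple zero of it, since cutting changes the $k$ independent forms by an invertible triangular transformation. There are at most $(mr)^k$ choices of terms and breakpoints. Hence
$$F\le(2mr)^k\max_{|w|\le m}Z(w).$$

Apply Lemma 5 repeatedly. The total weight decreases at each step, so we obtain a finite sequence $w^0,\dots,w^n$ with $|w^0|\le m$ and

$$F\le2(2mr)^k\prod_{j=0}^{n-1}\big(4r|w^j|\big).\tag{4}$$

Suppose that step $j$ deletes $c$ and splits $a+b$ into $a,b$. Since $c\ge a+b$, the move on $a,b$ turns $w^{j+1}$ into a list that is entrywise at most $w^j$, after reordering. Moves preserve entrywise inequalities, and all entries of $w^n$ are at least one. Lemma 3 now gives
$$\mu_k(k+n)\le|w^0|\le m .$$
Thus $k+n\le d_k(m)$, and the theorem follows from (4). □

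**Corollary 1.** *Fix $k\ge2$ and $m\ge1$. Over all trees with at most $m$ terms and all choices of $r$ points, the largest $F$ and the largest $N$ are both $\Theta(r^{d_k(m)})$. The order of $F$ is attained by one function for all $r$. The order of $N$ is attained with smooth, strictly convex primitives that may depend on $r$.*

*Proof.* Theorem 2 gives the upper bounds. For the lower bounds, translate $X$ so that it is centered at the origin. If $m\ge k$, use Theorem 1 with $d=d_k(m)$ and $s=\lfloor r/(d-k+1)\rfloor-3$. If $m<k$, linearize $\sum_{i\le m}f(x_i)$ at $r$ distinct diagonal points, which gives $r^m$ pieces. Then apply Proposition 1. □

## 5. Varying the assumptions

### 5.1. A fixed number of linearization points

Solvers often keep $r$ small. We therefore fix $r$ and let the tree grow. The answer is quasi-polynomial, as it is for parametric shortest paths [7].

**Theorem 3.** *Fix $k\ge2$ and $r\ge2$. As $m\to\infty$, the largest $F$ and the largest $N$ over trees with at most $m$ terms are both*
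$$m^{(1/2+o(1))\log_{\rho_k}m}.$$
*The lower bound holds with two linearization points and piecewise-linear primitives with two pieces each.*

*Proof.* Write $\rho=\rho_k$. For the upper bound, we claim that $|w^j|=O(m\rho^{-j})$ in (4).

Fix $j$, and let $M$ be the largest entry of $w^j$. Every earlier step deletes an entry of size at least $M$. During those steps, the number of entries below $M$ never decreases. It increases whenever a split produces a part below $M$, so at most $k$ steps are of this exceptional kind.

Let $v^i$ be $w^i$ with all entries below $M$ raised to $M$. Reversing an ordinary step by a move turns $v^{i+1}$ into a list that is at most $v^i$. Reversing an exceptional step gives a list that is at most $2v^i$. Since $v^j=(M,\dots,M)$, Lemma 3 yields
$$M\mu_k(k+j)\le2^k|v^0|\le2^kkm .$$
This proves the claim. As $n=O(\log m)$, inequality (4) gives
$$\log F\le\sum_{j<n}(\log m-j\log\rho)+O(\log m)\le\frac{(\log m)^2}{2\log\rho}+O(\log m).$$

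For the lower bound, make $n$ greedy moves. In move $j$, use the map $\Phi$ of Lemma 4 in place of (3), with $s_j=\lceil\rho^j\rceil$ and only the prescribed tangents. Choose its zeros as in item 1 of the proof of Theorem 1. The same induction produces $\prod_js_j$ regular zeros with distinct patterns. By Lemma 1, the sum $H$ of the final $k$ expressions has at least $\rho^{n^2/2}$ pieces.

In this construction, the weight of an expression equals its number of occurrences of variables. An output of move $j$ has $\Theta(\rho^j)$ occurrences, and $H$ has $\Theta(\rho^n)$. The copies of the outputs of move $j$ are disjoint, so there are $O(\rho^{n-j})$ of them. The primitives of $H$ thus have $O(n\rho^n)$ breakpoints in total.

Let $p$ be one of these primitives, with last breakpoint $b$. Then $p=\psi\circ\tilde p$, where $\tilde p$ is $p$ with its last piece removed, and $\psi$ is the identity up to $p(b)$ and has a suitable slope greater than one afterwards. Repeating this factorization writes $H$ as a tree with $O(n\rho^n)$ terms. Each term has two pieces, both of positive slope.

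Every argument tends to $\pm\infty$ along the diagonal. For large $\tau$, linearization at $\pm(\tau,\dots,\tau)$ therefore recovers both pieces of every primitive. On $[-\tau,\tau]^k$, which can be rescaled to $X$, we have $h=\underline h=H$. Lemma 2 gives $N=F\ge\rho^{n^2/2}$. Given $m$, we can take $n=\log_\rho m-O(\log\log m)$. □

### 5.2. Shared subexpressions

If a term may be reused, the logarithmic exponent becomes linear. The functions $h_{k,d}$ remain extremal.

**Proposition 2.** *Fix $2\le k\le m$. Over all decompositions with at most $m$ terms and all choices of $r$ points, the largest $F$ and the largest $N$ are both $\Theta(r^{\lfloor(k+m)/2\rfloor})$.*

*Proof.* With copies identified, $h_{k,d}$ has $2d-k$ terms. Theorem 1 and Proposition 1 give the lower bounds.

For the upper bound, the cuts and the box define a polyhedron in the $(x,y)$-space $\mathbb R^{k+m}$ with at most $mr+2k$ inequalities. For each piece $L$, the valid inequality $z_{m+1}\ge L(x)$ defines a face that projects onto $\{x\in X\mid\underline h(x)=L(x)\}$. These faces are distinct. By the Upper Bound Theorem [14], a polyhedron with $t$ inequalities in fixed dimension $D$ has $O(t^{\lfloor D/2\rfloor})$ faces. □

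### 5.3. Fixed primitives with positive curvature

In Corollary 1, the primitives that make $N$ large depend on $r$. The next result shows that a fixed, nondegenerate smooth function behaves differently. Under its hypotheses, the bound $N=O(r)$ of [17, Proposition 4] extends to nested expressions in $k$ variables as $N=O(r^k)$.

**Theorem 4.** *Fix $X$ and a decomposition with $C^2$ primitives. Assume that:*

1. *$f_i''>0$ for all $i$, and $f_i'>0$ whenever a term occurs in $z_i$;*
2. *each variable is itself the argument of some term;*
3. *none of $z_1,\dots,z_m$ has a critical point in $X$.*

*Then $N=O(r^k)$, uniformly over all choices of $r$ points.*

*Proof.* The positive constants $c,C$ below depend only on $X$ and the decomposition. Let $A_i=\{z_i(x^j)\mid j\le r\}$. Consider a piece $L=h^\pi$ whose pattern uses the tangency points $t_i\in A_i$. Expanding (2) term by term gives

$$h(x)-L(x)=\sum_i\lambda_i\big[f_i(z_i(x))-f_i(t_i)-f_i'(t_i)(z_i(x)-t_i)\big].\tag{5}$$

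Here $\lambda_i$ sums the products of coefficients and slopes along the chains from $y_i$ to $h$, so $c\le\lambda_i\le C$. Identity (5) also holds for the tangent $L_b$ of $h$ at any $b\in X$, with $t_i=z_i(b)$. Assumptions 1 and 2 then give

$$c\|x-b\|^2\le h(x)-L_b(x)\le C\|x-b\|^2\qquad(x,b\in X).\tag{6}$$

Fix one term with argument $x_j$ for each $j$. The tangency points of these terms in $\pi$ form a point $a\in X$, which belongs to a grid of at most $r^k$ points. Put $\delta=\max_i|z_i(a)-t_i|$. Since $\|x-a\|^2\le\sum_i(z_i(x)-t_i)^2$ and the arguments are Lipschitz, (5) implies

$$h-L\ge c\delta^2\ \text{ on }X,\qquad\|\nabla h(a)-\nabla L\|\le C\delta.\tag{7}$$

If $\delta=0$, then $L=L_a$, and at most $r^k$ inequalities cover all such pieces. Otherwise, assign to $L$ the half-open dyadic cube containing $a$ whose side $\sigma$ satisfies $\delta/2<\sigma\le\delta$.

*Each cube needs $O(1)$ inequalities.* Choose a large constant $K$ and a small constant $\eta$. Take tangents at an $\eta\sigma$-net of the points of $X$ within distance $2K\sigma$ of the cube. This net has bounded size.

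If $\|x-a\|\le K\delta$, a net point $b$ within $\eta\sigma$ of $x$ satisfies $L_b(x)\ge L(x)$, by (6) and (7). Otherwise, let $u=(x-a)/\|x-a\|$, and choose such a net point $b$ for $x'=a+K\delta u$. Then $L_b(x')\ge L(x')$. By (6), (7) and Lipschitz continuity of $\nabla h$,
$$(\nabla h(b)-\nabla L)\,u\ge(cK-C\eta-C)\delta\ge0 .$$
Hence $L_b(x)\ge L(x)$ as well.

*There are $O(r^k)$ cubes.* Let $i$ attain the maximum defining $\delta$, and let $t'$ be a point of $A_i$ nearest to $z_i(a)$. If $|z_i(a)-t'|\ge\delta/2$, the pair $(a,i)$ leaves $O(1)$ choices for $\sigma$. This accounts for $O(r^k)$ cubes.

In the remaining case, $\sigma/2<|t_i-t'|<3\sigma$. We use a charging argument of the kind familiar from well-separated pair decompositions [6]. Order $A_i$ so that each new point is farthest from its predecessors. Let $R(t)$ be that distance, with $R=\infty$ for the first point. Every point of $A_i$ is within $\sigma/8$ of a point with $R>\sigma/8$.

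The two points obtained in this way from $t_i$ and $t'$ are distinct and less than $4\sigma$ apart. The later of them, $\theta$, satisfies
$$\sigma/8<R(\theta)<4\sigma,\qquad|z_i(a)-\theta|<3\sigma .$$
There are consequently $O(r)$ possible triples $(i,\theta,\sigma)$. It remains to show that each gives $O(r^{k-1})$ cubes.

If $\sigma$ exceeds a suitable small constant, only $O(1)$ cubes of that side meet $X$. Otherwise, by assumption 3, each cube $Q$ has a coordinate $j$ and a sign for which $\pm\partial_jz_i\ge c$ on $Q\cap X$. Fix the coordinate, the sign, and the projection of $Q$ along that coordinate. Since $Q$ contains a grid point, there are at most $r^{k-1}$ projections.

One line parallel to axis $j$ meets $Q\cap X$ for all cubes with these data. At the intersection points, $|z_i-\theta|\le C\sigma$ and $\pm\partial_jz_i\ge c$. Because $z_i$ is convex along the line, these conditions confine the points to an interval of length $O(\sigma)$. Only $O(1)$ of the cubes meet that interval. □

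*Remark 3.* The order $r^k$ is attained by $\sum_jf(x_j)$, by [17, Proposition 5]. Every $h_{k,d}$ satisfies the assumptions of Theorem 4. For $d>k$, its relaxation can thus have $\Omega(r^d)$ facets while being dominated by $O(r^k)$ subgradient inequalities. Proposition 1 shows that the constant in Theorem 4 cannot be made independent of the primitives.

## 6. Illustrative examples

### 6.1. Example 1

On $[-1/2,1/2]^2$, one move gives
$$h_{2,3}(x)=\exp\big(e^{x_1}+x_2-1\big)+\exp\big(x_1-\log(1-x_2)\big)-2 .$$
This tree has four terms. With $s=100$, Theorem 1 supplies 203 points whose 812 cuts project to at least $10^6$ facets. A separable function of two variables has at most $203^2=41{,}209$ facets with the same number of points. The example is the smallest with cubic growth: by Theorem 2, every tree with three terms in two variables has $O(r^2)$ facets.

### 6.2. Example 2

In three variables, greedy moves give the following trees.

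| Moves | Weights | Terms in the tree | Terms after sharing | Largest $F$ |
|---|---|---|---|---|
| 0 | (1, 1, 1) | 3 | 3 | $\Theta(r^3)$ |
| 1 | (1, 2, 2) | 5 | 5 | $\Theta(r^4)$ |
| 2 | (2, 3, 3) | 8 | 7 | $\Theta(r^5)$ |
| 3 | (3, 5, 5) | 13 | 9 | $\Theta(r^6)$ |
| 4 | (5, 8, 8) | 21 | 11 | $\Theta(r^7)$ |

Both term counts are minimal in every row. For instance, every tree with 20 terms in three variables has $O(r^6)$ facets, whatever its shape, primitives and linearization points.

## 7. Conclusions

For convex expression trees with univariate primitives in a fixed number $k\ge2$ of variables, nesting raises the exponent of the facet count without bound, but only logarithmically in the number of terms. Recurrence (1) gives the exact cost of each increase. Matching the recursive relaxation with direct cuts has the same worst-case exponent when the primitives may vary, and exponent at most $k$ for fixed functions that satisfy Theorem 4.

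These are worst-case statements, and the points in Theorem 1 are chosen at widely separated scales. We have not determined how many facets arise at the points generated by a cutting plane algorithm. The exact exponents for trees with multivariate primitives are also not addressed here.
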